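# Exact Conditions for Strong Duality with Proper Efficiency in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sach, Kim, and Lee showed that a closedness assumption suffices for a properly efficient point of a multiobjective program to give a properly efficient point of a Wolfe or Mond–Weir dual. We show that, for smooth convex programs with strictly convex objectives, this assumption can hold only if all the objectives have a common minimizer. We replace it by necessary and sufficient conditions. For smooth convex or invex programs satisfying a constraint qualification and a Hessian nonsingularity condition, these are a condition at infinity and a polyhedral condition on the gradients at the given point. No rank assumption is needed. Explicit criteria are also obtained for linear programs and, for the Wolfe dual, for convex quadratic programs over polytopes. Deciding strong duality is coNP-complete for two of the three duals considered.

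**Key Words.** Multiobjective programs, proper efficiency, Wolfe duality, Mond–Weir duality, computational complexity.

## 1. Introduction

Let $f_i$, $i\in I=\{1,\dots,p\}$, and $g_k$, $k\in K=\{1,\dots,m\}$, be real functions on $R^n$, and let $C\subset R^n$ be convex. We study the problem

$$\text{(VP)}\quad \min\ f(x):=(f_1(x),\dots,f_p(x)),\quad \text{s.t. } x\in S:=\{x\in C: g(x)\le 0\}.$$

Vector inequalities are componentwise, $|\cdot|$ is the Euclidean norm, and $y^+,y^-\ge0$ are the positive and negative parts of $y$. A point $x^0\in S$ is properly efficient if, for some $M>0$,

$$|(f(x)-f(x^0))^-|\le M\,|(f(x)-f(x^0))^+|,\qquad x\in S.$$

This is equivalent to the definition of Geoffrion (Ref. 1). For maximization, the two parts are interchanged. We say that *strong duality holds at $x^0$* for a dual problem if that problem has a properly efficient point with value $y^0:=f(x^0)$.

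Strong duality was asserted in Refs. 2–4 for three duals: a Mond–Weir type dual (VD), the Wolfe dual (VD)′, and the Mond–Weir dual (VD)″. Sach, Kim, and Lee (Ref. 5) disproved these assertions. Their main theorem restores the conclusion when a cone generated by the dual values is closed.

We show that this assumption excludes every smooth convex program whose objectives are strictly convex and have no common minimizer (Theorem 2.2). Theorem 3.1 weakens it to a necessary and sufficient condition, assuming only weak duality and sublinear directional derivatives.

Our main result, Theorem 3.2, removes closedness altogether. It concerns smooth convex or invex data, under a constraint qualification and a Hessian nonsingularity condition. Strong duality is then equivalent to a condition at infinity, together with the following:

- for (VD), nothing further;
- for (VD)′, the negative normal cone of $S$ at $x^0$ misses the relative boundary of the *convex hull* of the objective gradients;
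- for (VD)″, it meets the relative boundary of their *conical hull* at most at the origin.

The condition at infinity is automatic for convex programs whose objectives are strongly convex with bounded Hessians. Section 4 treats linear and quadratic programs, whose Hessians may be singular, and the complexity of the criteria.

The closest earlier work is Ref. 5, together with Ref. 6, which gives conditions for strong duality with Benson proper efficiency in set-valued problems. In the perturbation approach of Ref. 7, dual solutions are required only to be efficient. We know of no published version of the two boundary criteria.

Several ingredients are known. The conical description of proper efficiency is due to Benson (Ref. 8), and the necessity of a recession condition is recalled in Ref. 9. Multipliers with a zero component are related to the boundary of the Pareto critical set in Ref. 10, and positive multipliers to a relative interior in Ref. 11. Our hardness proof adapts results on polytope containment (Ref. 12) and matrix norms (Ref. 13).

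Let $e=(1,\dots,1)$, let $e^i$ be the $i$th unit vector, and put

$$\Sigma=\{\tau\in R^p_+:\langle\tau,e\rangle=1\},\qquad K(x^0)=\{k:g_k(x^0)=0\},$$
$$L(x,\tau,\lambda)=\langle\tau,f(x)\rangle+\langle\lambda,g(x)\rangle .$$

Primes denote derivatives in $x$. For smooth data and $C=R^n$, a *multiplier* at $x^0$ is a pair $(\tau,\lambda)\in\Sigma\times R^m_+$ with $L'(x^0,\tau,\lambda)=0$ and $\langle\lambda,g(x^0)\rangle=0$. It is *positive* if $\tau>0$. We use the Mangasarian–Fromovitz condition, which is the smooth form of the generalized Slater condition in Ref. 5:

**(MF)** There is $h$ with $g_k'(x^0)h<0$ for all $k\in K(x^0)$.

We recall the following multiplier rule (Ref. 1).

**Theorem 1.1.** Let $C=R^n$, let $f,g$ be of class $C^1$, and let $x^0$ be properly efficient. If (MF) holds or $g$ is affine, then there is a positive multiplier at $x^0$.

## 2. Counterexamples

For smooth data and $C=R^n$, the three duals are maximization problems in $(u,\tau,\lambda)$ with the common constraints

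$$L'(u,\tau,\lambda)=0,\qquad \tau\in\Sigma,\quad \tau>0,\quad\lambda\ge0. \tag{1}$$

| Problem | Objective value $z$ | Further constraint |
|---|---|---|
| (VD) | $f(u)$ | $\lambda_kg_k(u)\ge0,\ k\in K$ |
| (VD)′ | $f(u)+\langle\lambda,g(u)\rangle e$ | none |
| (VD)″ | $f(u)$ | $\langle\lambda,g(u)\rangle\ge0$ |

Let $D$ be the set of values of the dual under discussion. A positive multiplier $(\tau^0,\lambda^0)$ gives the feasible point $(x^0,\tau^0,\lambda^0)$ with value $y^0$. Strong duality means that this point is properly efficient.

Our basic hypothesis is the following. It holds if $C=R^n$ and the $C^1$ functions $f_i,g_k$ are convex, or invex on $R^n$ with respect to a common map.

**(H)** $C=R^n$, the maps $f,g$ are of class $C^1$, and for all $(\tau,\lambda)\ge0$ every stationary point of $L(\cdot,\tau,\lambda)$ is a global minimizer.

Under (H), a feasible point of any of the three duals, with value $z$, satisfies

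$$\langle\tau,z\rangle\le L(u,\tau,\lambda)\le L(x,\tau,\lambda),\qquad x\in R^n. \tag{2}$$

This gives weak duality:

$$z-f(x)\notin R^p_+\setminus\{0\},\qquad z\in D,\ x\in S. \tag{3}$$

Write $\operatorname{cone}A=\{\alpha a:\alpha>0,\ a\in A\}$ and $\Gamma=\operatorname{cone}(D-y^0-R^p_+)$. If $y^0\in D$, then (3) implies

$$\Gamma\cap R^p_+=\{0\}. \tag{4}$$

We state Theorem 3.1 of Ref. 5 in the form established by its proof.

**Theorem 2.1.** If $y^0\in D$, (3) holds, and $\Gamma$ is closed, then strong duality holds at $x^0$.

Closedness is not necessary, even in very simple problems.

**Counterexample 2.1.** Let $f(x)=((x-1)^2,(x+1)^2)$, $g(x)=x^2-4$, and $x^0=0$. By (1), $u=(\tau_1-\tau_2)/(1+\lambda)$. Hence, for all three duals,

$$D-y^0-R^2_+=\{(u^2-2u,\ u^2+2u):|u|<1\}-R^2_+ .$$

The ratio of gain to loss is at most $(2+|u|)/(2-|u|)<3$. Thus strong duality holds, while $(-1,3)\in\operatorname{cl}\Gamma\setminus\Gamma$.

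To show how general this failure of closedness is, we need a way of producing dual feasible points. The next lemma does so by penalization.

**Lemma 2.1.** Let $F:R^n\to R^s$ be of class $C^1$ and let $\mu\in R^s_+$. Suppose that $u$ minimizes $\langle\mu,F\rangle$ on a closed ball $U$ centered at $u$, and that no boundary point $x$ of $U$ satisfies $F(x)\le F(u)$. Then, for each $h$ and all small $t>0$, there are $u_t$ and $\mu_t\ge\mu$ such that $F'(u_t)^T\mu_t=0$ and, as $t\downarrow0$,

$$\mu_t\to\mu,\qquad \mu_{t,j}\,[F_j(u_t)-F_j(u)-tF_j'(u)h]=o(t),\quad j=1,\dots,s. \tag{5}$$

**Proof.** Put $a_t=F(u+th)$ and $\delta_t=\langle\mu,a_t-F(u)\rangle$. Then $0\le\delta_t=o(t)$. With $\varepsilon_t=t+(\delta_t/t)^{1/2}$, we have $\varepsilon_t\to0$ and $\delta_t/\varepsilon_t=o(t)$. Let $u_t$ minimize

$$\langle\mu,F(x)\rangle+\varepsilon_t\sum_j(F_j(x)-a_{t,j})^+$$

on $U$. Comparison with $u+th$ gives

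$$\varepsilon_t\sum_j(F_j(u_t)-a_{t,j})^+\le\delta_t. \tag{6}$$

Every cluster point $x$ of $u_t$ therefore satisfies $F(x)\le F(u)$, so $u_t$ is interior to $U$ for small $t$. The first-order condition is $F'(u_t)^T\mu_t=0$, where $\mu_t=\mu+\varepsilon_t\xi_t$, $\xi_t\in[0,1]^s$, and $\xi_{t,j}=0$ whenever $F_j(u_t)<a_{t,j}$.

If $\mu_j=0$, then $0\le\mu_{t,j}(F_j(u_t)-a_{t,j})\le\delta_t$ by (6). Next, $F(u_t)\le a_t+o(t)e$ by (6), while $\langle\mu,F(u_t)-a_t\rangle\ge-\delta_t$. Hence $F_j(u_t)-a_{t,j}=o(t)$ whenever $\mu_j>0$. This proves (5). □

**Theorem 2.2.** Let $C=R^n$. Let the $f_i$ be strictly convex and the $g_k$ convex, all of class $C^1$, and let $x^0\in S$ have a positive multiplier. If $\Gamma$ is closed for one of the three duals, then $x^0$ minimizes every $f_i$ on $S$.

**Proof.** We begin with a claim. Let $(u,\tau,\lambda)$ be dual feasible with value $z$, and let $\sigma\in\Sigma$ satisfy

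$$\langle\sigma,\tilde z-z\rangle\le o(|\tilde z-z|)\quad\text{as }\tilde z\to z\text{ in }D. \tag{7}$$

We claim that

$$\langle\sigma,z\rangle<\langle\sigma,f(x)\rangle,\qquad x\in S\setminus\{u\}. \tag{8}$$

By strict convexity, it suffices to find $\tilde\lambda\ge0$ with $L'(u,\sigma,\tilde\lambda)=0$ and $\langle\sigma,z\rangle\le L(u,\sigma,\tilde\lambda)$. In each use of Lemma 2.1 below, $\mu>0$ and $u$ is the unique minimizer of $\langle\mu,F\rangle$, so any ball $U$ will do.

For (VD)′, take $F=f+\langle\lambda,g\rangle e$ and $\mu=\tau$. The point $(u_t,\mu_t/\langle\mu_t,e\rangle,\lambda)$ is feasible and has value $z+tF'(u)h+o(t)$. Since $h$ is arbitrary, (7) gives $F'(u)^T\sigma=0$. Thus $\tilde\lambda=\lambda$ works.

For (VD), Carathéodory's theorem lets us change $\lambda$, without enlarging its support $K_+$, so that the gradients $g_k'(u)$, $k\in K_+$, are linearly independent. We have $g_k(u)\ge0$ on $K_+$. Take $F=(f,g_{K_+})$ and $\mu=(\tau,\lambda_{K_+})$. If $g_k'(u)h>0$ on $K_+$, then $g_{K_+}(u_t)\ge0$ for small $t$. Normalizing $\mu_t$ shows that $f(u_t)\in D$, so $\langle\sigma,f'(u)h\rangle\le0$ by (7). By independence, this inequality extends to all $h$ with $g_k'(u)h\ge0$ on $K_+$. The Farkas lemma gives the required $\tilde\lambda$, supported in $K_+$.

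For (VD)″, apply the preceding argument to the single constraint function $\langle\lambda,g\rangle$. The claim is proved.

Now suppose that $D\not\subset y^0-R^p_+$. On $R^p\setminus R^p_+$, the function

$$\kappa(y)=|y^+|^2/|y^-|^2$$

is of class $C^1$, nondecreasing, and homogeneous of degree zero. By (4) and closedness, it attains a positive maximum on $\Gamma\setminus\{0\}$. By monotonicity and homogeneity, the maximum is attained at some $y=z-y^0$, where $z$ is the value of a feasible point $(u,\tau,\lambda)$. Here $u\ne x^0$, because $u=x^0$ would give $z\le y^0$.

The gradient $\kappa'(y)$ is nonnegative and nonzero. Its normalization $\sigma\in\Sigma$ satisfies (7), and $\langle\sigma,y\rangle=0$ by homogeneity. This contradicts (8) with $x=x^0$.

Hence $D\subset y^0-R^p_+$. Then (7) holds at $(x^0,\tau^0,\lambda^0)$ for every $\sigma=e^i$, and (8) gives the conclusion. □

**Remark 2.1.** For (VD)″, Ref. 5 requires invexity of the weighted objective only for the weight $\tau^0$. This does not imply (3). Take $f(x)=(x^2+2\sin\pi x,\ x^2-2\sin\pi x)$, $g(x)=x-3$, $x^0=0$, and $\tau^0=(1/2,1/2)$. The derivatives of the objectives at $u=2$ have opposite signs, so $(4,4)\in D$. Thus $\Gamma=R^2$ is closed, but strong duality fails. For this reason, (3) appears explicitly in Theorem 2.1.

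## 3. Necessary and Sufficient Conditions for Strong Duality

Let $y^0\in D$. We call a sequence $z^\nu\in D$ *improper* if

$$t_\nu:=|z^\nu-y^0|>0,\qquad (z^\nu-y^0)/t_\nu\to d\in R^p_+ .$$

**Lemma 3.1.** The following are equivalent: strong duality holds at $x^0$; $\operatorname{cl}\Gamma\cap R^p_+=\{0\}$; there is no improper sequence.

**Proof.** An inequality $|y^+|\le M|y^-|$ on $D-y^0$ extends to $\operatorname{cl}\Gamma$, so the first statement implies the second. The second clearly implies the third. If no such $M$ exists, there are nonzero $y^\nu\in D-y^0$ with $|(y^\nu)^-|/|y^\nu|\to0$. A subsequence of $y^0+y^\nu$ is then improper. □

Let $D^\infty$ be the set of limits of sequences $\alpha_\nu z^\nu$ with $\alpha_\nu\downarrow0$ and $z^\nu\in D$. The condition at infinity is

**(A)** $D^\infty\cap R^p_+=\{0\}$.

It does not depend on $x^0$, and it says that every improper sequence is bounded. Since $D^\infty\subset\operatorname{cl}\Gamma$, it is necessary for strong duality.

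Our first theorem allows any convex set $C$ and any dual problem. Assume that $f_i,g_k$ are continuous at $x^0$ and have finite sublinear directional derivatives there. This covers the nonsmooth composite functions of Ref. 5. A *Fritz John pair* is a nonzero $(\tau,\lambda)\ge0$, with $\lambda$ supported in $K(x^0)$, such that

$$\sum_i\tau_if_i'(x^0;h)+\sum_k\lambda_kg_k'(x^0;h)\ge0,\qquad h\in\operatorname{cone}(C-x^0). \tag{9}$$

Let $Z$ be the set of $d\in R^p_+$ such that $\langle\tau,d\rangle=0$ for some Fritz John pair.

**Theorem 3.1.** Under the assumptions just stated, let $D\subset R^p$ contain $y^0$ and satisfy (3). Then strong duality holds at $x^0$ if and only if (A) holds and $Z\cap\operatorname{cl}\Gamma\subset\Gamma$.

**Proof.** Necessity follows from Lemma 3.1. For sufficiency, suppose that there is an improper sequence. It is bounded by (A). Its direction $d$ lies in $\operatorname{cl}\Gamma\setminus\Gamma$ by (4), so $d\notin Z$.

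There is $h\in\operatorname{cone}(C-x^0)$ with

$$f_i'(x^0;h)<d_i,\ i\in I,\qquad g_k'(x^0;h)<0,\ k\in K(x^0).$$

Otherwise, the convex theorem of the alternative (Ref. 14, Theorem 21.1) gives a nonzero $(\tau,\lambda)\ge0$, with $\lambda$ supported in $K(x^0)$, for which the left side of (9) is always at least $\langle\tau,d\rangle$. Taking $h=0$ gives $\langle\tau,d\rangle=0$, and so $d\in Z$.

Thus, for some $\delta,t_0>0$ and all $t\in(0,t_0]$,

$$x^0+th\in S,\qquad f(x^0+th)\le y^0+t(d-\delta e).$$

Choose $\theta\in(0,1]$ with $\theta t_\nu\le t_0$ for all $\nu$. For large $\nu$,

$$z^\nu-f(x^0+\theta t_\nu h)\ge t_\nu[(1-\theta)d+\theta\delta e+o(1)]>0,$$

contrary to (3). □

If $\Gamma$ is closed, then both conditions of Theorem 3.1 hold, by (4). So Theorem 2.1 is a special case.

We now turn to smooth problems. Let pos denote the convex conical hull, including the origin, and rbd the relative boundary. Put

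$$J=f'(x^0),\qquad c_i=f_i'(x^0),\qquad N=\operatorname{pos}\{g_k'(x^0):k\in K(x^0)\},$$
$$G=\operatorname{conv}\{c_1,\dots,c_p\},\qquad \hat G=\operatorname{pos}\{c_1,\dots,c_p\}.$$

The two boundary conditions are

**(W)** $(-N)\cap\operatorname{rbd}G=\emptyset$,

**(MW)** $(-N)\cap\operatorname{rbd}\hat G\subset\{0\}$.

A point of a convex set lies on its relative boundary exactly when it minimizes a linear function that is nonconstant on the set (Ref. 14, Corollary 11.6.2). This gives the following lemma.

**Lemma 3.2.**

(a) Let $\tau\in\Sigma$ and $w=J^T\tau$. Then $w\in\operatorname{rbd}G$ if and only if $Jh-\langle w,h\rangle e\in R^p_+\setminus\{0\}$ for some $h$. Equivalently, $\langle\tau,d\rangle=0$ for some nonzero $d\in R^p_+\cap(\operatorname{im}J+Re)$.

(b) Let $w\in\hat G$. Then $w\in\operatorname{rbd}\hat G$ if and only if $\langle w,h\rangle=0$ and $Jh\in R^p_+\setminus\{0\}$ for some $h$.

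The necessity of the boundary conditions requires no second derivatives.

**Proposition 3.1.** Assume (H), and let $x^0$ be properly efficient with a positive multiplier $(\tau^0,\lambda^0)$. Suppose that $S_0=\{x\in S:f(x)=y^0\}$ is bounded or has $x^0$ as an isolated point. Then strong duality at $x^0$ for (VD)′ implies (W), and strong duality at $x^0$ for (VD)″ implies (MW).

**Proof.** Let $(\tau,\lambda)$ be any positive multiplier, and let $w=J^T\tau$. Put $\tilde g_k=g_k$ for $k\in K(x^0)$ and $\tilde g_k=(g_k^+)^2$ otherwise. Take $F=(f,\tilde g)$ and $\mu=(\tau,\lambda)$.

By (H), $x^0$ minimizes $\langle\mu,F\rangle=L(\cdot,\tau,\lambda)$. By efficiency, $F(x)\le F(x^0)$ implies $x\in S_0$. Some sphere centered at $x^0$ misses $S_0$. Hence, for any $h$, Lemma 2.1 gives $u_t$ and $\mu_t=(\tau_t,\rho_t)$.

Set $\lambda_{t,k}=\rho_{t,k}$ for $k\in K(x^0)$ and $\lambda_{t,k}=2\rho_{t,k}\,g_k(u_t)^+$ otherwise. Then $L'(u_t,\tau_t,\lambda_t)=0$. For $k\notin K(x^0)$, (5) gives $\lambda_{t,k}g_k(u_t)=2\rho_{t,k}\tilde g_k(u_t)=o(t)$. Using (5) for the other indices, we obtain

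$$f(u_t)=y^0+tJh+o(t),\qquad \langle\lambda_t,g(u_t)\rangle=-t\langle w,h\rangle+o(t).$$

After division of $(\tau_t,\lambda_t)$ by $\langle\tau_t,e\rangle$, which tends to 1, the constraints (1) hold. Therefore,

$$Jh-\langle w,h\rangle e\in\operatorname{cl}\Gamma\quad\text{for (VD)′ and all }h, \tag{10}$$
$$Jh\in\operatorname{cl}\Gamma\quad\text{for (VD)″ and all }h\text{ with }\langle w,h\rangle<0. \tag{11}$$

Every multiplier is a limit of positive ones, along the segment joining it to $(\tau^0,\lambda^0)$. So (10) and (11) hold for all $w\in G\cap(-N)$. By scaling, (11) holds for all nonzero $w\in\hat G\cap(-N)$. For such $w$, it extends to $\langle w,h\rangle=0$: replace $h$ by $h-\delta w$ and let $\delta\downarrow0$. Lemmas 3.1 and 3.2 complete the proof. □

The remaining hypothesis is of the kind used in strict converse duality (Ref. 15). It is imposed only on multipliers that are not positive.

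**(R)** The maps $f,g$ are of class $C^2$ near $x^0$, and $L''(x^0,\tau,\lambda)$ is nonsingular for every multiplier in which some $\tau_i$ vanishes.

**Theorem 3.2.** Let $x^0$ be properly efficient, and assume (H), (MF), and (R). In each statement, (A) refers to the dual concerned.

(i) Strong duality holds at $x^0$ for (VD) if and only if (A) holds.

(ii) It holds for (VD)′ if and only if (A) and (W) hold.

(iii) It holds for (VD)″ if and only if (A) and (MW) hold.

**Proof.** Theorem 1.1 gives a positive multiplier. By (H), the Hessians in (R) are positive semidefinite, hence positive definite.

We already know that (A) is necessary. If (W) or (MW) fails, Lemma 3.2 gives a multiplier with some $\tau_i=0$. By (R), $x^0$ is a strict local minimizer of its Lagrangian, and so it is isolated in $S_0$. By Proposition 3.1, strong duality fails for the corresponding dual.

For sufficiency, translate so that $x^0=0$ and $y^0=0$. Suppose that feasible points $(u^\nu,\tau^\nu,\lambda^\nu)$ have an improper sequence of values $z^\nu$, with direction $d$. Write $L_\nu=L(\cdot,\tau^\nu,\lambda^\nu)$. We pass to subsequences freely and assume that $\tau^\nu\to\tau$. By (2), $\langle\tau^\nu,z^\nu\rangle\le L_\nu(0)\le0$. Since $\tau,d\ge0$, it follows that

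$$\langle\tau,d\rangle=0,\qquad\langle\tau^\nu,z^\nu\rangle=o(t_\nu). \tag{12}$$

*Step 1. The limit multiplier.* By (A), $t_\nu$ is bounded, so $\langle\tau^\nu,z^\nu\rangle\to0$. By (MF), there is $\hat x$ with $g(\hat x)<0$. Inequality (2) at $\hat x$ shows that $\lambda^\nu$ is bounded. Let $\lambda^\nu\to\lambda$.

In the limit, (2) gives $L(\cdot,\tau,\lambda)\ge0$. Since $L(0,\tau,\lambda)=\langle\lambda,g(0)\rangle\le0$, the pair $(\tau,\lambda)$ is a multiplier. By (12), some $\tau_i$ vanishes. Hence $H:=L''(0,\tau,\lambda)$ is positive definite.

*Step 2. Localization.* Put $F=(f,g)$ and $\mu^\nu=(\tau^\nu,\lambda^\nu)$. The implicit function theorem gives a $C^1$ map $u(\mu)$, on an open neighborhood $V$ of $(\tau,\lambda)$ in $R^{p+m}$, with $u(\tau,\lambda)=0$ and $L'(u(\mu),\mu)=0$. Fix a large $\nu$. By (H), the function

$$\mu\mapsto\langle\mu,F(u^\nu)-F(u(\mu))\rangle$$

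is nonnegative on $V\cap R^{p+m}_+$ and vanishes at $\mu^\nu$. Its gradient is $F(u^\nu)-F(u(\mu))$. Consequently, $F_j(u^\nu)=F_j(u(\mu^\nu))$ whenever $\mu^\nu_j>0$.

Replacing $u^\nu$ by $u(\mu^\nu)$ thus preserves feasibility and the value $z^\nu$. So we may assume that $u^\nu\to0$. For large $\nu$, the functions $L_\nu$ are uniformly strongly convex on a fixed ball about the origin. Hence, for some $\gamma>0$,

$$\gamma|u^\nu|^2\le L_\nu(0)-L_\nu(u^\nu)\le-\langle\tau^\nu,z^\nu\rangle=o(t_\nu). \tag{13}$$

In particular,

$$f(u^\nu)=Ju^\nu+o(t_\nu). \tag{14}$$

*Step 3. Problem (VD)′.* Here $z^\nu-f(u^\nu)\in Re$, so (14) gives $d\in\operatorname{im}J+Re$. By (12) and Lemma 3.2(a), the point $J^T\tau\in-N$ lies in $\operatorname{rbd}G$. This contradicts (W).

For the other two duals, $z^\nu=f(u^\nu)$. Thus $u^\nu\ne0$ and $t_\nu=O(|u^\nu|)$.

*Step 4. Problem (VD).* Let $u^\nu/|u^\nu|\to h$, and let all $\lambda^\nu$ have the same support $K_+$. Since $|(z^\nu)^-|=o(|u^\nu|)$, we have $Jh\ge0$. For $k\in K_+$, we have $g_k(u^\nu)\ge0\ge g_k(0)$, so $g_k'(0)h\ge0$. Hence $L_\nu'(0)h\ge0$. For large $\nu$, this gives the contradiction

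$$0=L_\nu'(u^\nu)h=L_\nu'(0)h+|u^\nu|\,(\langle h,Hh\rangle+o(1))>0.$$

*Step 5. Problem (VD)″.* Let $q^\nu$ be the orthogonal projection of $u^\nu/t_\nu$ onto $(\ker J)^\perp$. By (14), $Jq^\nu\to d$. Therefore $q^\nu\to q$, where $Jq=d$. If $J^T\tau\ne0$, then (12) and Lemma 3.2(b) contradict (MW).

Suppose that $J^T\tau=0$. Then $\lambda=0$ by (MF), so $H=\sum_i\tau_if_i''(0)$. For large $\nu$, the functions $\langle\tau^\nu,f\rangle$ are therefore convex on a fixed ball about the origin. Put $w^\nu=J^T\tau^\nu$. Convexity and (13) give

$$\langle w^\nu,u^\nu\rangle\le\langle\tau^\nu,f(u^\nu)\rangle\le-\gamma|u^\nu|^2 .$$

Now $w^\nu\perp\ker J$ and $t_\nu=O(|u^\nu|)$. Hence, for some $\gamma_1>0$,

$$\langle w^\nu,q^\nu\rangle\le-\gamma_1|u^\nu|,\qquad \langle w^\nu,q\rangle=\langle\tau^\nu,d\rangle\ge0. \tag{15}$$

Subtracting gives $\gamma_1|u^\nu|\le|w^\nu|\,|q-q^\nu|$. Thus $w^\nu\neq0$ and

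$$|u^\nu|=o(|w^\nu|). \tag{16}$$

Let $w^\nu/|w^\nu|\to w\in\hat G$. By (15), $\langle w,q\rangle=0$, so $w\in\operatorname{rbd}\hat G$.

Finally, the constraint $\langle\lambda^\nu,g(u^\nu)\rangle\ge0$ gives $\lambda_k^\nu=O(|u^\nu|)$ for $k\notin K(x^0)$. Also, $L_\nu'(0)=L_\nu'(0)-L_\nu'(u^\nu)=O(|u^\nu|)$. Therefore $\operatorname{dist}(w^\nu,-N)=O(|u^\nu|)$. By (16), $w\in-N$. Since $|w|=1$, this contradicts (MW). □

Condition (A) can often be verified from the objectives alone.

**Proposition 3.2.** Assume (H), and let $x^0\in S$ have a positive multiplier.

(a) If each set $\{x:f_i(x)\le f_i(x^0)\}$ is bounded, then (A) holds for (VD) and (VD)″.

(b) Let the data be convex, and put $\beta(u)=\min_i[f_i(x^0)-f_i(u)-f_i'(u)(x^0-u)]$. If $|f_i(u)-f_j(u)|\le M(1+\beta(u))$ for some $M$ and all $i,j,u$, then (A) holds for (VD)′.

**Proof.** In (a), (2) shows that each dual feasible $u$ lies in one of the given sets. So $D$ is bounded.

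In (b), suppose that an improper sequence has $t_\nu\to\infty$ and $\tau^\nu\to\tau$. Convexity and (1) give

$$0\le\beta(u^\nu)\le L_\nu(x^0)-L_\nu(u^\nu)\le-\langle\tau^\nu,z^\nu-y^0\rangle.$$

Hence $\langle\tau,d\rangle=0$ and $\beta(u^\nu)=o(t_\nu)$. The hypothesis then makes all components of $d$ equal. This forces $d=0$, a contradiction. □

**Corollary 3.1.** Let $C=R^n$, let the data be convex and of class $C^2$, and let $g(\hat x)<0$ for some $\hat x$. Suppose that the eigenvalues of all $f_i''(x)$ lie in a fixed interval $[a,b]$ with $a>0$. Then, at every properly efficient point, strong duality holds for (VD). It holds for (VD)′ if and only if (W) holds, and for (VD)″ if and only if (MW) holds.

**Proof.** Conditions (H), (MF), and (R) hold. Proposition 3.2 applies because the objectives are coercive, grow at most quadratically, and satisfy $\beta(u)\ge a|u-x^0|^2/2$. □

**Remark 3.1.** The three criteria are different. Let $f_i(x)=\langle c_i,x\rangle+|x|^2$ on $R^3$, with the four vectors $c_i=(\pm1,\pm1,1)$. Let $g(x)=-x_3$ and $x^0=0$. Strong duality holds for all three duals, although some multipliers have zero weights and, by Theorem 2.2, none of the cones $\Gamma$ is closed. If we add an objective with $c_5=(0,0,2)$, strong duality fails only for (VD)′. If we then add the constraint $-x_1\le0$, it holds only for (VD).

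**Remark 3.2.** Condition (R) cannot be omitted from (ii) or (iii). Without it, no fixed number of derivatives at $x^0$ decides strong duality, even when (A) holds. For an integer $r\ge1$ and $a\in\{0,1\}$, consider on $R^2$

$$f_1(x)=x_1+|x|^{2r+2},\qquad f_2(x)=f_1(x)+ax_2^{2r},\qquad g(x)=-x,\qquad x^0=0.$$

Both problems satisfy (H), (MF), (W), and (MW). They satisfy (A) by Proposition 3.2, since $\beta(u)\ge|u|^{2r+2}$. Their derivatives at $0$ agree up to order $2r-1$.

For $a=0$, all dual values are nonpositive multiples of $e$, so strong duality holds. For $a=1$ and small $t>0$, take

$$u=(-t^{2r+1},t),\qquad\tau=(1-t^2,t^2),\qquad\lambda=f'(u)^T\tau.$$

Then $\lambda_1=1+O(t)$ and $0<\lambda_2=O(t^{2r+1})$. Hence $\langle\lambda,g(u)\rangle=t^{2r+1}+O(t^{2r+2})>0$. The point is feasible for (VD)′ and (VD)″, and both values have the form $t^{2r}(0,1)+O(t^{2r+1})$. So strong duality fails for both.

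## 4. Linear and Quadratic Programs

In this section, $C=R^n$ and $x^0$ is properly efficient. After a translation, $x^0=0$ and

$$f_i(x)=\langle c_i,x\rangle+\tfrac12\langle x,A_ix\rangle,\qquad g(x)=Bx-b,\quad b\ge0,$$

where each $A_i$ is symmetric and positive semidefinite. Neither (MF) nor (R) is assumed. A positive multiplier exists by Theorem 1.1. Relation (12) remains available, since it used only (2).

**Theorem 4.1.** Let all $A_i=0$, and let $N^*$ be the convex cone generated by all the rows of $B$. Then strong duality holds at $x^0$ for (VD). It holds for (VD)′ [resp. (VD)″] if and only if (W) [resp. (MW)] holds with $N^*$ in place of $N$.

**Proof.** Suppose that $w=J^T\tau=-B^T\lambda$, with $\tau\in\Sigma$, $\tau>0$, and $\lambda\ge0$. Then $(th,\tau,\lambda)$ satisfies (1) for all $t,h$, and

$$\langle\lambda,g(th)\rangle=-t\langle w,h\rangle-\langle\lambda,b\rangle.$$

Letting $t\to\infty$ gives (10) and (11). The last paragraph of the proof of Proposition 3.1, with $N^*$ in place of $N$, proves necessity.

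Conversely, take an improper sequence with $\tau^\nu\to\tau$. By (1), $w^\nu=J^T\tau^\nu\in-N^*$.

For (VD)′, we have $d\in\operatorname{im}J+Re$. By (12), $J^T\tau\in(-N^*)\cap\operatorname{rbd}G$, a contradiction.

For (VD)″, define $q^\nu\to q$ as in Step 5. Then $\langle w^\nu,q^\nu\rangle\le0<\langle\tau^\nu,d\rangle=\langle w^\nu,q\rangle$. So $w^\nu\ne0$, and any cluster point of $w^\nu/|w^\nu|$ is orthogonal to $q$. It lies in $(-N^*)\cap\operatorname{rbd}\hat G$, a contradiction.

For (VD), we may fix the support $K_+$ of $\lambda^\nu$. The values $z^\nu$ lie in the closed polyhedral cone $\{Jh:(Bh)_k\ge0,\ k\in K_+\}$. Thus $d=Jh$ for such an $h$, and (1) gives $0=\langle\tau^\nu,d\rangle+\langle\lambda^\nu,Bh\rangle>0$. □

**Theorem 4.2.** Let $S$ be bounded. Strong duality holds at $x^0$ for (VD)′ if and only if (W) holds, all the $A_i$ have the same kernel $E$, and $J(E)\subset Re$.

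**Proof.** Assume strong duality. Then (W) holds by Proposition 3.1. Since $S$ is bounded, the rows of $B$ positively span $R^n$. So every $w$ equals $-B^T\lambda$ for some $\lambda\ge0$ with $|\lambda|\le M|w|$, where $M$ is fixed.

Let $h\in\ker A_i$. For large $t$, take $u=th$ and $\tau=(1-t^{-2})e^i+t^{-2}e/p$. Then $f'(u)^T\tau=c_i+O(1/t)$, so (1) holds with bounded $\lambda$. The resulting value has components

$$z_j=\tfrac12t^2\langle h,A_jh\rangle+t\langle c_j-c_i,h\rangle+O(1).$$

Condition (A) forces $A_jh=0$ for all $j$, so the kernels coincide. For $h\in E$, we may now choose $i$ to minimize $\langle c_i,h\rangle$. Then (A) forces $Jh\in Re$.

Conversely, assume the three conditions and take an improper sequence with $\tau^\nu\to\tau$. Let $P$ be the orthogonal projection onto $E^\perp$. By (1) and (12), for some $\gamma>0$,

$$\langle\lambda^\nu,b\rangle+\gamma|Pu^\nu|^2\le\langle\lambda^\nu,b\rangle+\tfrac12\sum_i\tau_i^\nu\langle u^\nu,A_iu^\nu\rangle=-\langle\tau^\nu,z^\nu\rangle=o(t_\nu). \tag{17}$$

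Hence $z^\nu\in JPu^\nu+Re+o(t_\nu)$, and $d\in\operatorname{im}J+Re$. By (12), $d\notin Re$, so $t_\nu=O(|Pu^\nu|)$. Now (17) gives $t_\nu\to0$, $Pu^\nu\to0$, and $\lambda_k^\nu\to0$ whenever $b_k>0$. Since $N$ is closed, (1) yields $J^T\tau\in-N$. By Lemma 3.2(a), this contradicts (W). □

**Theorem 4.3.** Let $g(x)=-x$, and let $x^0=0$ be properly efficient. Consider either the objectives $\langle c_i,x\rangle$ or the objectives $\langle c_i,x\rangle+|x|^2$, where $n$, $p$, and the rational vectors $c_i$ form the input. In both classes, deciding strong duality at $x^0$ is coNP-complete for (VD)′ and for (VD)″.

**Proof.** Here $-N=-N^*=R^n_+$. By Theorem 4.1 and Corollary 3.1, the task is to decide (W) or (MW).

By Lemma 3.2, (W) fails exactly when there are $\tau\in\Sigma$ with $J^T\tau\ge0$ and $d\in\Sigma\cap(\operatorname{im}J+Re)$ whose supports are disjoint. For (MW), we require in addition $d\in\operatorname{im}J$ and $\langle e,J^T\tau\rangle>0$. Once the supports are guessed, these conditions can be checked by linear programming. So both problems are in coNP.

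For hardness, take a graph with $r$ vertices and an integer $\ell\ge1$. Deciding whether it has a cut with at least $\ell$ edges is NP-complete (Ref. 16). Let $Q$ be the sum of its Laplacian and the identity matrix, and let $\ell^*$ be the largest size of a cut. Since $Q$ is positive definite, the Cauchy–Schwarz inequality gives

$$\max_{\xi\in[-1,1]^r}\|Q\xi\|_1=\max_{\zeta,\xi\in\{-1,1\}^r}\langle\zeta,Q\xi\rangle=\max_{\xi\in\{-1,1\}^r}\langle\xi,Q\xi\rangle=r+4\ell^*. \tag{18}$$

The polytope $\Pi=\{\xi:\|Q\xi\|_1\le r+4\ell\}$ has the $2r$ vertices $\pm(r+4\ell)Q^{-1}e^j$. Put $n=p=2r$, and let the $c_i$ be the images of these vertices under $\iota(\xi)=(e+\xi,e-\xi)$. They are computable in polynomial time. Their mean is positive, so $0$ minimizes $\sum_if_i$ on $S$ and is properly efficient.

The set $G=\iota(\Pi)$ lies in a hyperplane that misses the origin. Hence (W) and (MW) are equivalent here. Moreover, $\iota(\xi)\ge0$ exactly when $\xi\in[-1,1]^r$. So both conditions fail exactly when this cube meets the boundary of $\Pi$. By (18), this happens if and only if $\ell^*\ge\ell$. □
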